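# Contractive Emergent Behavior of Slow Agents Survives Constant Delays: A Short Proof by Averaging Over Histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong, Lee, and Shim showed that sufficiently slow heterogeneous agents, coupled over a strongly connected balanced graph with arbitrary constant delays, practically synchronize to a slowed-down blended dynamics, provided that this dynamics is contractive. We give a short, self-contained proof of their theorem. In place of the mean of the current states, we use an average over recent histories that is known to be conserved by delayed consensus. The coupling then cancels exactly, and the slowdown factor appears as the normalization of the average. What remains is one elementary diameter estimate and one scalar differential inequality. The proof keeps the uniformity over bounded delays and over initial histories in a compact set. It does not need the original assumption of Lipschitz continuity in time, and it bounds the error at all times.

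## I. Introduction

A network of heterogeneous agents can follow a trajectory that none of its members would follow alone. Under strong diffusive coupling, this trajectory is approximately generated by the average of the node vector fields, provided that the average is suitably stable [1]–[3]. The averaged system is called the *blended dynamics*.

Jeong, Lee, and Shim [4] carried this principle over to networks with communication delays. They considered the slow agents

$$
\dot x_i(t)=\varepsilon f_i(\varepsilon t,x_i(t))+\sum_{j=1}^N a_{ij}\big(x_j(t-d_{ij})-x_i(t)\big),\qquad i=1,\dots,N, \tag{1}
$$

and identified the blended dynamics, in the slow time $\tau=\varepsilon t$, as

$$
\frac{d\mathsf s}{d\tau}=\frac{\bar f(\tau,\mathsf s)}{1+A},\qquad \bar f:=\frac1N\sum_{i=1}^N f_i,\qquad A:=\frac1N\sum_{i,j=1}^N a_{ij}d_{ij}. \tag{2}
$$

For regular vector fields, a strongly connected balanced graph, contractive $\bar f$, and small $\varepsilon$, their theorem says that every agent eventually stays within $O(\varepsilon)$ of $\mathsf s(\varepsilon t)$.

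The proof in [4], the only one we know of, tracks the mean of the current states. The delayed coupling does not cancel in this mean. Controlling what is left takes a second synchronization estimate for difference quotients of the states, a bound on the difference quotients of $\mathsf s$, and a weighted integral functional. Both synchronization estimates rest on a converse Lyapunov–Krasovskii functional, which is built from an exponential consensus bound obtained from [5].

We avoid all of these steps by tracking a different average, in which the coupling cancels exactly. The single synchronization estimate that is still needed is proved directly from a positivity argument. No consensus theorem and no lemma of [4] is invoked.

The ingredients have precedents. For integrators with a common delay distribution, our average is the normalized conserved quantity of Atay [6, Prop. 3]. The resulting consensus values are also studied in [7], [8]. For constant $f_i$ and heterogeneous delays, Scutari, Barbarossa, and Pescosolido [9, Cor. 1] found the factor $(1+A)^{-1}$ in the common asymptotic velocity. Our diameter estimate adapts Doeblin's classical argument for Markov chains. Related diameter arguments for delayed consensus and flocking appear in [5], [10]–[13], and the device of projecting a whole delay window onto a unit vector is used in [12]. The split into an average and a disagreement follows [1], [2], [4]. Our contribution is to use the conserved quantity as the slow variable of the nonlinear network (1), and to obtain the short proof that results.

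*Notation:* The Euclidean norm is $\|\cdot\|$. With the matrix $H$ of Assumption 3, we write $\langle p,q\rangle:=p^THq$, $|p|:=\langle p,p\rangle^{1/2}$, and $\mathcal B_r:=\{p:|p|\le r\}$. Diameters are measured in $|\cdot|$. The symbol $D^+$ stands for the upper right Dini derivative.

## II. Intuition on the History Average

### A. Problem Setup

In (1), $x_i\in\mathbb R^n$, $a_{ij}\ge0$, and $a_{ii}=0$. There is a link from $j$ to $i$ when $a_{ij}>0$. The delays are constants in $[0,d]$ for some $d>0$, and the initial histories are continuous on $[-d,0]$.

**Assumption 1.** For every $i$, the map $f_i(\tau,p)$ is continuous in $\tau\ge0$ and $C^1$ in $p$. It is locally Lipschitz in $p$ with constants independent of $\tau$, and $\sup_{\tau\ge0}\|f_i(\tau,0)\|<\infty$.

**Assumption 2.** The graph is strongly connected, and it is balanced: $\sum_j a_{ij}=\sum_j a_{ji}$ for every $i$.

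From the theory of delay equations we use only the following basic fact [14, Ch. 2]. If the right-hand side is continuous, locally Lipschitz in the history, and bounded on bounded sets, then each continuous initial history has a unique maximal solution, and that solution exists for all $t\ge0$ if it is bounded. Under Assumption 1, this applies to (1).

### B. History Average

At time $t$, the link from $j$ to $i$ holds the values that $j$ sent during $[t-d_{ij},t]$. Counting these values together with the current states gives

$$
z(t):=\frac{1}{N(1+A)}\sum_{i=1}^N\bigg[x_i(t)+\sum_{j=1}^N a_{ij}\int_{t-d_{ij}}^t x_j(\theta)\,d\theta\bigg]. \tag{3}
$$

The agents carry total weight $N$ and the links carry total weight $NA$. The coupling only moves content between agents and links, so it leaves $z$ unchanged. The node vector fields act on weight $N$ but must move weight $N(1+A)$, which explains the factor in (2). Lemma 2 below turns this description into an exact identity.

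## III. Main Result

**Assumption 3.** For some $\gamma>0$ and some symmetric positive definite $H$, the Jacobian $J=\partial\bar f/\partial p$ satisfies $HJ+J^TH\preceq-\gamma H$ on $[0,\infty)\times\mathbb R^n$.

The condition is unchanged when $H$ is multiplied by a positive number, so we take $H\succeq I$. Then $\|p\|\le|p|$. Integrating the condition along the segment from $q$ to $p$ gives

$$
\langle p-q,\ \bar f(\tau,p)-\bar f(\tau,q)\rangle\le-\frac\gamma2|p-q|^2. \tag{4}
$$

We record its standard consequences (cf. [15], [4, Lemma 1]).

**Lemma 1.** Under Assumptions 1 and 3, solutions of (2) exist for all future times, and the difference of any two tends to zero. The ball $\mathcal B_\rho$ is forward invariant whenever $\rho>\frac2\gamma\sup_{\tau\ge0}|\bar f(\tau,0)|$.

*Proof.* Taking $q=0$ in (4) shows that $\langle p,\bar f(\tau,p)\rangle<0$ for $|p|\ge\rho$. This gives invariance and boundedness, and hence existence for all future times. By (4), the distance between two solutions decays at exponential rate at least $\gamma/(2(1+A))$. ∎

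**Theorem 1.** Let Assumptions 1–3 hold, and fix a compact set $K\subset\mathbb R^n$ and $d>0$. There are constants $\beta_0,T>0$, $\delta\in(0,1)$, and $\varepsilon^*\in(0,1]$ with the following property. For all $\varepsilon\in(0,\varepsilon^*]$, all constant delays $d_{ij}\in[0,d]$, and all continuous initial histories with values in $K$, the solution of (1) exists for all $t\ge0$ and satisfies

$$
|x_i(t)-\mathsf s_0(\varepsilon t)|\le(1-\delta)^{\lfloor t/T\rfloor}\operatorname{diam}K+\beta_0\varepsilon,\qquad t\ge0,\quad i=1,\dots,N, \tag{5}
$$

where $\mathsf s_0$ solves (2) with $\mathsf s_0(0)=z(0)$. Moreover, for every solution $\mathsf s$ of (2),

$$
\limsup_{t\to\infty}\|x_i(t)-\mathsf s(\varepsilon t)\|\le\beta_0\varepsilon,\qquad i=1,\dots,N. \tag{6}
$$

Section V contains the proof. Statement (6) is [4, Thm. 1], with the same uniformity in the delays and the initial histories. Our assumptions are Assumptions 1, 3, and 4 of [4]. Assumption 2 of that paper, Lipschitz continuity of $f_i$ in time, is not required. Estimate (5) also covers the transient and specifies which solution of (2) the agents follow.

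The strong-coupling version [4, Cor. 1] follows by a change of time scale.

**Corollary 1.** In the setting of Theorem 1, let $k\ge1/\varepsilon^*$ and $\tilde d_{ij}\in[0,d/k]$. Every solution of

$$
\dot y_i(t)=f_i(t,y_i(t))+k\sum_{j=1}^N a_{ij}\big(y_j(t-\tilde d_{ij})-y_i(t)\big)
$$

with continuous $K$-valued histories on $[-d/k,0]$ satisfies $\limsup_{t\to\infty}\|y_i(t)-\mathsf s(t)\|\le\beta_0/k$. Here $\mathsf s$ is any solution of (2) with $d_{ij}=k\tilde d_{ij}$.

*Proof.* The functions $x_i(t)=y_i(t/k)$ solve (1) with $\varepsilon=1/k$. ∎

## IV. An Example

Take two scalar agents with $a_{12}=a_{21}=1$, $d_{12}=d_{21}=d$, and

$$
f_1(\tau,p)=-p+\sin(\tau^2)+1,\qquad f_2(\tau,p)=-p+\sin(\tau^2)-1.
$$

Assumptions 1–3 hold, although the vector fields are not Lipschitz in $\tau$ on $[0,\infty)$. Choose the histories $x_{1,2}(\theta)=-\theta\pm\varepsilon/(2+\varepsilon)$, which take values in $K=[-1,d+1]$.

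The difference $u=x_1-x_2$ obeys $\dot u(t)=\varepsilon(2-u(t))-u(t)-u(t-d)$, so it remains equal to $2\varepsilon/(2+\varepsilon)$. At each time, one of the agents is therefore at least $\varepsilon/3$ away from any given point. Hence the order $\varepsilon$ in Theorem 1 cannot be improved.

The mean of the states at time zero is $0$, whereas $z(0)=d^2/(2(1+d))$. The solution $\mathsf s$ of (2) started at $0$ satisfies $\mathsf s_0(\tau)-\mathsf s(\tau)=z(0)e^{-\tau/(1+d)}$. By (5), its distance from the agents at $t=1/\varepsilon$ has a positive limit as $\varepsilon\to0$. Thus $z(0)$ cannot be replaced in (5) by the mean of the initial states.

## V. Proof of Theorem 1

### A. Useful Lemmas

Both lemmas concern the network

$$
\dot x_i(t)=g_i(t)+\sum_{j=1}^N a_{ij}\big(x_j(t-d_{ij})-x_i(t)\big) \tag{7}
$$

with continuous inputs $g_i$ and delays $d_{ij}\in[0,d]$. Define

$$
X(t):=\{x_i(\theta):1\le i\le N,\ t-d\le\theta\le t\},\qquad E(t):=\operatorname{diam}X(t).
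$$

**Lemma 2.** Under Assumption 2, the average (3) of a solution of (7) satisfies

$$
\dot z(t)=\frac1{N(1+A)}\sum_{i=1}^N g_i(t).
$$

Moreover, $z(t)$ lies in the convex hull of $X(t)$, and hence $|x_i(t)-z(t)|\le E(t)$.

*Proof.* The derivative of the bracket in (3) is $g_i(t)+\sum_j a_{ij}(x_j(t)-x_i(t))$, because the delayed terms cancel. By balance, the remaining coupling terms sum to zero over $i$. The second claim holds because the weights in (3) are nonnegative and have total mass one. ∎

Choose $D>0$ with $\sum_j a_{ij}\le D$ for all $i$, and $h>d$ with $a_{ij}(h-d)\ge1$ on every link. Set

$$
T:=Nh,\qquad \delta:=e^{-DT},\qquad \varphi(t):=(1-\delta)^{\lfloor t/T\rfloor},\qquad \kappa:=\int_0^\infty\varphi(t)\,dt=\frac T\delta.
$$

These depend only on the weights and on $d$.

**Lemma 3.** Under Assumption 2, let $x$ solve (7) on $[0,t_1]$, with $|g_i(t)|<G$ there for all $i$. Then

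$$
E(t)\le\varphi(t)E(0)+4\kappa G,\qquad 0\le t\le t_1.
$$

*Proof.* All times below are at most $t_1$. It suffices to prove

$$
E(t)\le E(0)+4TG\quad(0\le t<T),\qquad E(T)\le(1-\delta)E(0)+4TG. \tag{8}
$$

Indeed, the hypotheses are invariant under time shifts. Writing $t=t'+kT$ with $0\le t'<T$, we apply the first bound once and the second $k$ times. The added terms total at most $4TG\sum_{l\ge0}(1-\delta)^l=4\kappa G$.

*Positivity.* Fix $p$ with $|p|=1$, and let $m$ and $M$ be the minimum and maximum of $\langle p,\cdot\rangle$ on $X(0)$. Put

$$
v_i(t):=\langle p,x_i(t)\rangle-m+G(t+d),\qquad t\ge-d.
$$

Then $v_i\ge0$ on $[-d,0]$ and $v_i(0)>0$. For $t\ge0$,

$$
\dot v_i(t)-\sum_j a_{ij}\big(v_j(t-d_{ij})-v_i(t)\big)=\langle p,g_i(t)\rangle+G+G\sum_j a_{ij}d_{ij}>0. \tag{9}
$$

At a first positive time at which some $v_i$ vanished, we would have $\dot v_i\le0$, whereas (9) would give $\dot v_i>0$. So all $v_i$ remain nonnegative.

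*Propagation.* By (9), the nonnegative functions $w_i(t):=e^{Dt}v_i(t)$ satisfy

$$
\dot w_i(t)\ge\sum_j a_{ij}w_j(t-d_{ij})\ge0,\qquad t\ge0.
$$

They are therefore nondecreasing for $t\ge0$. For a link from $j$ to $i$ and $t\ge0$, it follows that

$$
w_i(t+h)\ge\int_{t+d}^{t+h}a_{ij}w_j(\theta-d_{ij})\,d\theta\ge w_j(t).
$$

Every agent is reached from agent 1 along at most $N-1$ links. Hence $w_i(\theta)\ge w_1(0)$ for all $i$ and all $\theta\ge(N-1)h$. In particular, $v_i(\theta)\ge\delta v_1(0)$ for $\theta\in[T-d,T]$.

*Diameter.* Let $c=0$ if $0\le t<T$, and $c=\delta$ if $t=T$. We have shown that $v_i(\theta)\ge c\,v_1(0)$ on $[t-d,t]$, where also $\theta+d\le2T$. Applying this to $p$ and to $-p$ gives, for all $\xi,\zeta\in X(t)$,

$$
\begin{aligned}
\langle p,\xi\rangle-m+2TG&\ge c\,\big(\langle p,x_1(0)\rangle-m\big),\\
M-\langle p,\zeta\rangle+2TG&\ge c\,\big(M-\langle p,x_1(0)\rangle\big).
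\end{aligned}
$$

Adding these yields $\langle p,\zeta-\xi\rangle\le(1-c)(M-m)+4TG$. Since $M-m\le E(0)$, maximizing over $p$, $\xi$, and $\zeta$ proves (8). ∎

### B. Key Steps and Estimates

Choose $\rho$ as in Lemma 1, large enough that $K\subset\mathcal B_\rho$. Then $E(0)\le\operatorname{diam}K\le2\rho$. Lemma 2 gives $z(0)\in\mathcal B_\rho$, so $|\mathsf s_0(\tau)|\le\rho$ for all $\tau\ge0$.

By Assumption 1, there are $B,L>0$ such that, for all $i$ and $\tau$, the map $f_i(\tau,\cdot)$ is $L$-Lipschitz on $\mathcal B_{4\rho}$ in the norm $|\cdot|$ and satisfies $|f_i|<B$ there. Set

$$
\beta_0:=\kappa\Big(4B+2\rho L+\frac{8BL}{\gamma}\Big),\qquad \varepsilon^*:=\min\Big\{1,\frac{\rho}{2\beta_0}\Big\}.
$$

Neither constant depends on the individual delays or on the initial histories. Let $0<\varepsilon\le\varepsilon^*$.

**Step 1.** We prove (5) on any interval $[0,t_1]$ on which the solution exists and all agents remain in $\mathcal B_{4\rho}$. Lemma 3, with $g_i(t)=\varepsilon f_i(\varepsilon t,x_i(t))$ and $G=\varepsilon B$, gives

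$$
E(t)\le\varphi(t)\operatorname{diam}K+4\kappa B\varepsilon. \tag{10}
$$

Let $r(t):=z(t)-\mathsf s_0(\varepsilon t)$ and $\mu:=\varepsilon/(1+A)\le\varepsilon$. By Lemma 2, $z(t)\in\mathcal B_{4\rho}$ and

$$
\dot r=\mu\big[\bar f(\varepsilon t,z)-\bar f(\varepsilon t,\mathsf s_0(\varepsilon t))\big]+\frac\mu N\sum_{i=1}^N\big[f_i(\varepsilon t,x_i)-f_i(\varepsilon t,z)\big].
$$

The last term has norm at most $\mu LE(t)$. Hence (4) gives

$$
D^+|r|\le-\frac{\mu\gamma}2|r|+\mu LE.
$$

This also holds where $r=0$, since the first bracket vanishes there and $D^+|r|=|\dot r|$. Integrating from $r(0)=0$ and using (10), we obtain

$$
|r(t)|\le\mu L\int_0^te^{-\mu\gamma(t-\theta)/2}\big(2\rho\varphi(\theta)+4\kappa B\varepsilon\big)\,d\theta\le\kappa\Big(2\rho L+\frac{8BL}\gamma\Big)\varepsilon. \tag{11}
$$

For the first summand we bounded the exponential by $1$, and for the second we bounded its integral by $2/(\mu\gamma)$. Since $|x_i(t)-\mathsf s_0(\varepsilon t)|\le E(t)+|r(t)|$, adding (10) and (11) proves (5) on $[0,t_1]$.

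**Step 2.** On any such interval, (5) gives $|x_i(t)|\le\rho+2\rho+\rho/2<4\rho$. So there is no first time at which an agent reaches the boundary of $\mathcal B_{4\rho}$. The solution is therefore bounded, exists for all $t\ge0$, and satisfies (5) throughout.

Finally, $\varphi(t)\to0$, and Lemma 1 gives $\mathsf s_0(\varepsilon t)-\mathsf s(\varepsilon t)\to0$ for every solution $\mathsf s$ of (2). As $\|\cdot\|\le|\cdot|$, (6) follows. ∎

## VI. Conclusion

Averaging over the contents of the links as well as the states of the agents removes constant delays exactly from the slow equation. For slow agents on a strongly connected balanced graph with contractive blended dynamics, the theorem of [4] then reduces to a diameter estimate and a scalar inequality. The same argument removes the Lipschitz assumption in time and controls the transient.

The proof also confirms the remark in [4] about graphs that merely contain a spanning tree. Label a root as agent 1, which is all that Lemma 3 needs. Let $\pi$ be a nonnegative left null vector of the graph Laplacian with $\sum_i\pi_i=1$, and replace $\frac1N\sum_i$ by $\sum_i\pi_i$ in $\bar f$, $A$, and $z$. The identity $\sum_{i,j}\pi_ia_{ij}(x_j-x_i)=0$ then takes the place of balance in Lemma 2. Under Assumption 1, and Assumption 3 for the weighted $\bar f$, the rest of the proof is unchanged. Time-varying delays are not covered, because the cancellation in Lemma 2 uses their constancy.
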